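# A SHORT PROOF OF FERGER'S LIMIT THEOREM FOR THE MINIMIZING POINT OF THE INCORRECTLY CENTERED EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_n$ be the empirical distribution function of an i.i.d. sample from a continuous distribution function $F$, and let $F_0$ be a second continuous distribution function. Suppose that $F-F_0$ has a negative minimum, attained only at $\tau$, and that on each side of $\tau$ the increments of $F$, $F_0$ and $F-F_0$ are asymptotic to nonzero multiples of $|x-\tau|^\alpha$. Ferger (2005) proved that the minimizing point $\hat\tau_n$ of $F_n-F_0$ then has a Poisson-type limit law at rate $n^{1/\alpha}$. We give an elementary proof under the same hypotheses. Samples of all sizes are built from one Poisson process, and the strong law of large numbers shows that $n^{1/\alpha}(\hat\tau_n-\tau)$ converges almost surely in this construction. No maximal inequality, functional limit theorem or argmin continuous mapping theorem is used.

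**Mathematics Subject Classification.** 60F05, 60G55, 62E20, 62G30.

*Keywords and phrases.* Empirical process, minimizing point, order statistics, Poisson process, coupling.

## 1. INTRODUCTION

Consider a sample $X_1,\dots,X_n$ of independent observations from a continuous distribution function $F$, with order statistics $X_{1:n}<\dots<X_{n:n}$ and empirical distribution function $F_n$. Given another continuous distribution function $F_0$, put

$$D_n=F_n-F_0,\qquad D=F-F_0 .$$

The processes in this note are right-continuous and jump only upwards. As in Ferger [5], we call $t$ a *minimizing point* of such a function $f$ if $f(t-)=\inf f$.

The function $t\mapsto D_n(t-)$ is lower semicontinuous and vanishes at $\pm\infty$. So if $\inf D_n<0$, there is a smallest minimizing point of $D_n$, which we denote by $\hat\tau_n$. If $\inf D_n=0$ we set $\hat\tau_n=X_{1:n}$. This convention does not affect the limit law, because we shall assume that $D(\tau)<0$ at some point $\tau$, and then $P(\inf D_n=0)\le P(D_n(\tau)\ge0)\to0$.

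When $F_0$ has flat pieces, $\hat\tau_n$ need not be an observation. However, by Lemma A.1 in the appendix,

$$F_0(\hat\tau_n)=F_0(x)\quad\text{for some observation $x$ that is a minimizing point of $D_n$.}\tag{1.1}$$

The main result of [5], Theorem 4.2 there, assumes that $D$ has a negative minimum attained only at $\tau$, and that $F$, $F_0$ and $D$ have one-sided increments of exact order $\alpha$ at $\tau$. The precise conditions are (A1) and (A2) below. The conclusion is

$$n^{1/\alpha}(\hat\tau_n-\tau)\xrightarrow{\mathcal L}\operatorname{argmin}(Y),\tag{1.2}$$

where $Y$ is a time-transformed two-sided Poisson process with drift. The proof in [5] obtains consistency from the Dvoretzky–Kiefer–Wolfowitz inequality and the rate from a martingale maximal inequality. It then establishes a functional limit theorem in the Skorokhod space and applies the argmin theorem of [4].

Our proof of (1.2) needs none of these four steps. We realize the samples of all sizes on one Poisson process and number the observations outwards from $\tau$. For each fixed $j$, the centered and rescaled value of $D_n$ just before observation number $j$ then converges almost surely. One deterministic inequality, valid on the whole line, combines with the strong law of large numbers to exclude all large $|j|$ at once. What remains is to minimize over finitely many convergent sequences with distinct limits, so the minimizing index is eventually constant. The finite-sample bounds and the functional limit theorem of [5] are bypassed, not reproved.

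Limit laws of this kind go back to Chernoff and Rubin [3], who studied the maximum likelihood estimator of the location of a jump in a density. Related problems are approached through functional limit theorems by Ferger and Vogel [7] and by Balabdaoui *et al.* [1]. The later argmin theorems for jump processes of Seijo and Sen [10] and of Ferger and Rosar [6] also take functional convergence and stochastic boundedness as inputs. We know of no earlier proof of (1.2) in this generality other than the one in [5].

The tools used here are classical. Writing uniform order statistics as ratios of Poisson arrival times is a standard device, see Breiman [2]. The idea of attaching independent random signs to these times, and passing to the limit with the Poisson process held fixed, is borrowed from the treatment of stable limits by LePage, Woodroofe and Zinn [9]. The reduction to order statistics, and the description of $\operatorname{argmin}(Y)$ by arrival times with the argument that excludes ties (Lemma 3.2), are essentially in [5]; we include their short proofs. Our contribution is to show that this coupling, together with Lemma 2.1, replaces the whole asymptotic analysis.

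## 2. TWO DETERMINISTIC LEMMAS

Throughout Sections 2–4 we assume the following.

**(A1)** There are $\alpha>0$, $\delta>0$ and $\tau\in\mathbb R$ such that

$$
\begin{aligned}
F(x)-F(\tau)&=p(x)|x-\tau|^\alpha, & F_0(x)-F_0(\tau)&=p_0(x)|x-\tau|^\alpha &&\text{on }[\tau,\tau+\delta],\\
F(x)-F(\tau)&=q(x)|x-\tau|^\alpha, & F_0(x)-F_0(\tau)&=q_0(x)|x-\tau|^\alpha &&\text{on }[\tau-\delta,\tau],
\end{aligned}
$$

with continuous functions satisfying $p>p_0>0$ and $0>q>q_0$.

**(A2)** The point $\tau$ is the unique minimizer of $D$, and $D(\tau)<0$.

These are the hypotheses of Theorem 4.2 in [5]. In the numbering of that paper, (A1) is (2.2) with (2.5), and (A2) is (2.3) with the uniqueness assumption. Condition (2.4) there follows from (A1).

**Lemma 2.1.** *There is $\varepsilon>0$ such that*

$$D(x)-D(\tau)\ge\varepsilon\,|F(x)-F(\tau)|\qquad\text{for all }x\in\mathbb R .$$

*Proof.* For $0<|x-\tau|\le\delta$, the quotient $(D(x)-D(\tau))/|F(x)-F(\tau)|$ equals $(p-p_0)/p$ or $(q-q_0)/|q|$. Each of these is continuous and positive on a compact interval, hence bounded away from zero.

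On the closed set $\{|x-\tau|\ge\delta\}$, the function $D-D(\tau)$ is continuous and positive, with the positive limit $-D(\tau)$ at $\pm\infty$. So it is bounded away from zero there, while $|F-F(\tau)|\le1$. $\square$

The local shapes of $F$ and $F_0$ are given by two increasing homeomorphisms of $\mathbb R$:

$$
H(t)=\begin{cases}p(\tau)\,t^\alpha,&t\ge0,\\ q(\tau)\,|t|^\alpha,&t<0,\end{cases}
\qquad
\Delta(t)=\begin{cases}p_0(\tau)\,t^\alpha,&t\ge0,\\ q_0(\tau)\,|t|^\alpha,&t<0.\end{cases}
$$

**Lemma 2.2.** *For a real sequence $(x_n)$ and $t\in\mathbb R$, the following are equivalent:*

(a) $n^{1/\alpha}(x_n-\tau)\to t$;

(b) $n\{F(x_n)-F(\tau)\}\to H(t)$;

(c) $n\{F_0(x_n)-F_0(\tau)\}\to\Delta(t)$.

*Proof.* Each statement forces $x_n\to\tau$. For (b) and (c), this is because $F$ and $F_0$ are nondecreasing and differ from their values at $\tau$ whenever $0<|x-\tau|\le\delta$. Put $s_n=n^{1/\alpha}(x_n-\tau)$. When $x_n\to\tau$, (A1) shows that the left-hand sides of (b) and (c) are $(1+o(1))H(s_n)$ and $(1+o(1))\Delta(s_n)$. The equivalence follows because $H$ and $\Delta$ are homeomorphisms. $\square$

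## 3. A COUPLING OF THE SAMPLES WITH THE LIMIT PROCESS

The limit process in (1.2) is

$$
Y(t)=\begin{cases}N_1(t^\alpha)-p_0(\tau)\,t^\alpha,&t\ge0,\\ -N_2(|t|^\alpha)-q_0(\tau)\,|t|^\alpha,&t<0.\end{cases}\tag{3.1}
$$

Here $N_1$ and $N_2$ are independent Poisson processes with rates $p(\tau)$ and $-q(\tau)$, and $N_2$ is taken left-continuous.

Let $S_1<S_2<\cdots$ be the arrival times of a Poisson process of rate one, that is, the partial sums of independent standard exponential variables. We use two textbook facts.

**(P1)** The vector $(S_1/S_{n+1},\dots,S_n/S_{n+1})$ has the law of the order statistics of $n$ independent uniform variables on $(0,1)$ ([2], Sect. 13.6).

**(P2)** If the points $S_i$ are independently coloured red with probability $u$ and green otherwise, then the red and green points form independent Poisson processes with rates $u$ and $1-u$ ([8], Sect. 5.1).

Put $u=F(\tau)$, so that $0<u<1$ by (A1). Let $\sigma_1,\sigma_2,\dots$ be i.i.d. and independent of $(S_i)$, with

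$$P(\sigma_i=-u)=u,\qquad P(\sigma_i=1-u)=1-u .$$

List the points $\sigma_iS_i$, $i\ge1$, in increasing order as

$$\dots<\Gamma_{-1}<\Gamma_0<0<\Gamma_1<\Gamma_2<\cdots .$$

With $F^{-1}$ the quantile function of $F$, define

$$I_n=\Big\{j\in\mathbb Z:\ 0<u+\frac{\Gamma_j}{S_{n+1}}<1\Big\},\qquad x_{n,j}=F^{-1}\Big(u+\frac{\Gamma_j}{S_{n+1}}\Big),\quad j\in I_n .$$

**Proposition 3.1.**

(1) *The sequences $(\Gamma_1,\Gamma_2,\dots)$ and $(-\Gamma_0,-\Gamma_{-1},\dots)$ are the arrival times of two independent Poisson processes of rate one.*

(2) *For every $n$, the set $I_n$ has $n$ elements, and $(x_{n,j})_{j\in I_n}$ has the law of $(X_{1:n},\dots,X_{n:n})$.*

*Proof.* (1) This follows from (P2), since multiplying the points of a Poisson process of rate $\lambda$ by $\lambda$ gives a Poisson process of rate one.

(2) The number $u+\sigma_iS_i/S_{n+1}$ lies in $(0,1)$ exactly when $i\le n$. Let $V_1,\dots,V_n$ be independent uniform variables on $(0,1)$, independent of $(\sigma_i)$. By (P1), the set $\{u+\sigma_iS_i/S_{n+1}:i\le n\}$ has the law of $\{u+\sigma_iV_{i:n}:i\le n\}$. Since the $\sigma_i$ are i.i.d. and independent of the $V_i$, this is also the law of $\{u+\sigma_iV_i:i\le n\}$.

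The variables $u+\sigma_iV_i$ are independent. Each is uniform on $(0,u)$ with probability $u$ and uniform on $(u,1)$ otherwise, hence uniform on $(0,1)$. Applying $F^{-1}$ gives the claim. $\square$

The same points carry a version of $Y$. Put $\Pi(s)=j$ for $\Gamma_j\le s<\Gamma_{j+1}$. By Proposition 3.1(1), we may take $N_1(v)=\Pi(p(\tau)v)$ and $N_2(v)=-\Pi(q(\tau)v)$ in (3.1). Then $Y=\Pi\circ H-\Delta$. Its jump points and its left limits at these points are

$$t_j=H^{-1}(\Gamma_j),\qquad W_j=Y(t_j-)=j-1-\Delta(t_j),\qquad j\in\mathbb Z .$$

**Lemma 3.2.** *Almost surely, the minimizing points of $Y$ are exactly those $t_j$ for which $W_j=\inf_kW_k$, and the numbers $W_j$ are pairwise distinct.*

*Proof.* The intervals $(t_{j-1},t_j]$ partition $\mathbb R$. On such an interval $Y(t-)=j-1-\Delta(t)$ is strictly decreasing, which proves the first claim.

Next, $\Delta(t_k)$ equals $\Gamma_k\,p_0(\tau)/p(\tau)$ for $k\ge1$ and $\Gamma_k\,q_0(\tau)/q(\tau)$ for $k\le0$. So for $i<j$ the difference $\Delta(t_j)-\Delta(t_i)$ is a nonempty sum of positive multiples of independent exponential variables. It therefore has a density, and $P(W_i=W_j)=0$. $\square$

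## 4. CONVERGENCE IN DISTRIBUTION

**Theorem 4.1** (Ferger [5], Theorem 4.2). *Let $F$ and $F_0$ be continuous distribution functions satisfying* (A1) *and* (A2). *Then the process $Y$ in* (3.1) *almost surely has exactly one minimizing point $h$, and*

$$n^{1/\alpha}(\hat\tau_n-\tau)\xrightarrow{\mathcal L}h\qquad\text{as }n\to\infty .$$

*Proof.* Since $\hat\tau_n$ is a function of the ordered sample, Proposition 3.1(2) allows us to take $(x_{n,j})_{j\in I_n}$ as the sample of size $n$. We prove almost sure convergence for this version.

By the strong law of large numbers, almost surely

$$S_{n+1}/n\to1\quad(n\to\infty),\qquad \Gamma_j/j\to1\quad(|j|\to\infty).\tag{4.1}$$

Fix an outcome for which (4.1) and the conclusions of Lemma 3.2 hold. The rest of the argument is deterministic.

Since $F$ is continuous, $F\circ F^{-1}$ is the identity on $(0,1)$. Hence

$$z_{n,j}:=n\{F(x_{n,j})-F(\tau)\}=\frac{n}{S_{n+1}}\,\Gamma_j,\qquad j\in I_n.\tag{4.2}$$

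In particular, $x_{n,j}$ is strictly increasing in $j$, lies to the right of $\tau$ for $j\ge1$, and lies to the left of $\tau$ for $j\le0$. Thus $(\tau,x_{n,j})$ contains $j-1$ observations if $j\ge1$, and $[x_{n,j},\tau]$ contains $1-j$ observations if $j\le0$. In both cases

$$W_{n,j}:=n\{D_n(x_{n,j}-)-D_n(\tau)\}=j-1-n\{F_0(x_{n,j})-F_0(\tau)\}.\tag{4.3}$$

*Step 1: fixed indices.* Each $j\in\mathbb Z$ belongs to $I_n$ for all large $n$, and $z_{n,j}\to\Gamma_j=H(t_j)$ by (4.1) and (4.2). The implication (b)$\Rightarrow$(c) of Lemma 2.2 gives

$$n\{F_0(x_{n,j})-F_0(\tau)\}\to\Delta(t_j),\qquad\text{and so}\qquad W_{n,j}\to W_j .\tag{4.4}$$

*Step 2: large indices.* Substitute $F_0=F-D$ in (4.3) and apply Lemma 2.1:

$$W_{n,j}=j-1-z_{n,j}+n\{D(x_{n,j})-D(\tau)\}\ \ge\ j-1-z_{n,j}+\varepsilon|z_{n,j}| .$$

By (4.1), the product $z_{n,j}/j=(n/S_{n+1})(\Gamma_j/j)$ tends to $1$ as $\min(n,|j|)\to\infty$. The lower bound divided by $|j|$ therefore tends to $\varepsilon$. So there is an integer $M\ge2$ such that

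$$W_{n,j}>0\qquad\text{whenever } n\ge M,\ j\in I_n,\ |j|\ge M.\tag{4.5}$$

Letting $n\to\infty$, we also get $W_j\ge0$ for $|j|\ge M$.

*Step 3: the minimizer.* Let $W_J$ be the smallest of the finitely many distinct numbers $W_j$, $|j|<M$. Then $W_J\le W_1=-\Delta(t_1)<0$, so $J$ is the unique minimizer of $j\mapsto W_j$ on all of $\mathbb Z$. By Lemma 3.2, $h=t_J$ is the unique minimizing point of $Y$.

By (4.4), for all large $n$ the number $W_{n,J}$ is negative and smaller than every other $W_{n,j}$ with $|j|<M$. By (4.5), $J$ is then the unique minimizer of $j\mapsto W_{n,j}$ on $I_n$. The observation in (1.1) must therefore be $x_{n,J}$. Hence, for all large $n$,

$$n\{F_0(\hat\tau_n)-F_0(\tau)\}=n\{F_0(x_{n,J})-F_0(\tau)\},$$

and the right-hand side tends to $\Delta(h)$ by (4.4). The implication (c)$\Rightarrow$(a) of Lemma 2.2 yields $n^{1/\alpha}(\hat\tau_n-\tau)\to h$. $\square$

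Since $h$ is one of the countably many continuously distributed variables $t_j$, its law has no atoms. The distribution functions in Theorem 4.1 therefore converge uniformly, as noted in [5].

## 5. AN APPLICATION IN STATISTICS

Corollary 5.1 of [5] applies the limit theorem to a shift model in which $F(\tau)=0$ and $q\equiv0$. This boundary case is not covered by (A1), but the proof above handles it with half of the indices omitted.

**Corollary 5.1.** *Let $F_0$ have a density $f_0$ that vanishes on $(-\infty,0)$ and is positive, continuous and strictly decreasing on $[0,\infty)$. Let $F(x)=F_0(x-\tau)$ with $\tau>0$. Then $n(\hat\tau_n-\tau)$ converges in distribution to the almost surely unique minimizing point of*

$$Y(t)=N_1(\max(t,0))-f_0(\tau)\,t,$$

*where $N_1$ is a Poisson process with rate $f_0(0)$.*

*Proof.* The function $D$ vanishes on $(-\infty,0]$, decreases strictly on $[0,\tau]$ and increases strictly on $[\tau,\infty)$. So (A2) holds. Except that $q\equiv0$, condition (A1) holds with $\alpha=1$, $\delta=\tau$, $p(\tau)=f_0(0)$ and $p_0(\tau)=-q_0(\tau)=f_0(\tau)$.

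Now $u=0$, so $\sigma_i=1$ and $\Gamma_j=S_j$, and only indices $j\ge1$ occur. The auxiliary results carry over as follows.

- Lemma 2.1 is trivial for $x\le\tau$, where its right-hand side vanishes, and is unchanged for $x>\tau$.
- In Lemma 2.2, the equivalence of (a) and (c) is unchanged. The implication (b)$\Rightarrow$(c) is needed only for $t=t_j>0$. In that case (b) forces $x_n\to\tau$ from the right, and the proof applies with $H$ restricted to $[0,\infty)$.
- Proposition 3.1(2) follows directly from (P1).
- Lemma 3.2 holds with $t_0=-\infty$.

The proof of Theorem 4.1 now applies with $j\ge1$ in place of $j\in\mathbb Z$. $\square$

## APPENDIX

It remains to verify (1.1).

**Lemma A.1.** *Some observation $x$ is a minimizing point of $D_n$ and satisfies $F_0(x)=F_0(\hat\tau_n)$.*

*Proof.* If $\inf D_n=0$, take $x=X_{1:n}=\hat\tau_n$ and note that $D_n(x-)=-F_0(x)\le0$.

Suppose $\inf D_n<0$. Since $D_n(t-)=1-F_0(t)\ge0$ for $t>X_{n:n}$, there is a smallest observation $x\ge\hat\tau_n$. No observation lies in $[\hat\tau_n,x)$, so

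$$\inf D_n\le D_n(x-)=D_n(\hat\tau_n-)-\{F_0(x)-F_0(\hat\tau_n)\}\le\inf D_n .$$

Equality holds throughout, which proves both assertions. $\square$

In the second case, $x$ is the smallest observation that is a minimizing point. Moreover $\hat\tau_n=F_0^{-1}(F_0(x))$, because every $t\le x$ with $F_0(t)=F_0(x)$ satisfies $D_n(t-)\le D_n(x-)$. This also shows that $\hat\tau_n$ is a Borel function of the ordered sample.
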